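\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{hyperref}

\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\rk}{\operatorname{rk}_{\infty}}
\DeclareMathOperator{\LN}{LN}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\spn}{span}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{LayerNorm Saves Half the Rank:\\ An Exact Criterion for Rank Collapse in Self-Attention}
\author{Claude}
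\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pure self-attention drives tokens to a rank one subspace as depth grows. Wu et al.\ (2024) showed by example that layer normalization (LayerNorm) can stop this. We determine how much rank LayerNorm can save, over all choices of layer-dependent weights, in their model: single-head attention with bounded scores and with neither skip connections nor MLPs. For the complete and the causal mask, we give a necessary and sufficient condition for a finite dataset in general position to keep prescribed ranks stably at infinite depth. Under the complete mask, sequences of rank above $k$ can keep rank above $k$ exactly when a single linear map to $\bR^k$ places the origin inside the convex hull of every sequence. A sharp law follows. For $N$ independent tokens with any common density on the sphere in $\bR^d$, and for any weights, the surviving rank is stochastically dominated by $\min\{d,1+\Bin(N-1,1/2)\}$. Under the complete mask, suitable densities and weights come arbitrarily close to this distribution. Under either mask the best possible rank is about $\min\{d,N/2\}$, and rank $N$ survives with probability at most $2^{1-N}$. The same geometry yields a threshold at $N=2d$, above which attention and LayerNorm alone can move the tokens of a random dataset arbitrarily close to any targets.
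\end{abstract}

\section{Introduction}

Self-attention replaces each token by an average of tokens~\cite{vaswani}. Repeated averaging erases differences, and deep stacks of pure attention layers send their inputs to matrices of rank one~\cite{dong}. This \emph{rank collapse} limits both the expressivity and the trainability of deep models~\cite{noci,he}, so it matters which components of a transformer counteract it, and by how much.

The role of LayerNorm has been disputed. Dong et al.~\cite{dong} argued that it has none. Wu, Ajorlou, Wang, Jegelka and Jadbabaie~\cite{wu} refuted this. Although they proved collapse for orthogonal value matrices, they also found value matrices for which causal attention with LayerNorm has equilibria of every rank, and for which a set of inputs of positive measure avoids rank one. They stressed that a useful model must protect a broad class of inputs. Their simulations showed small regions of attraction, and they suggested that MLPs would be needed to move tokens freely.

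Results for particular weights cannot tell us whether these limitations belong to the example or to the architecture. We therefore ask:

\begin{quote}
\textit{Over all choices of weights, how much rank can LayerNorm save, and on which inputs? Does any mask do better than full attention?}
\end{quote}
\begin{quote}
\textit{When can attention and LayerNorm, with no other component, move tokens freely?}
\end{quote}

Both questions turn out to be questions about linear separability. The answers come from the count that gives a perceptron its capacity of two patterns per weight~\cite{wendel,cover}.

\textbf{Our contributions are the following.}
\begin{itemize}[leftmargin=3ex]
\item We prove a rank collapse theorem for arbitrary layer-dependent value matrices (Theorem~\ref{thm:margin}). It implies that no weights save more than about half of the rank of an i.i.d.\ sequence (Theorem~\ref{thm:half}). This holds for the complete and the causal mask. With well-conditioned value matrices, it also holds for causal sliding windows and for all strongly connected masks.
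\item We prove that the obstruction behind this bound is the only one. This gives an exact criterion for the ranks that a finite dataset can keep under the complete or the causal mask (Theorem~\ref{thm:exact}), and it shows that one half is the right constant (Corollary~\ref{cor:sharp}).
\item For $N\ge d+2$, we characterize the datasets that full attention and LayerNorm can map to arbitrary targets (Theorem~\ref{thm:free}). For isotropic data the transition occurs at $N=2d$.
\end{itemize}

\section{Related work}

\paragraph{Analysis of self-attention dynamics}
Geshkovski et al.~\cite{emergence,perspective} studied clustering in continuous time, including the collapse of tokens that start in a hemisphere. Karagodin et al.~\cite{karagodin} treated causal attention with identity values, and Rodr\'iguez Abella et al.~\cite{abella} proved consensus results with time-varying queries and keys. More recent work analyzes two-cluster limits~\cite{nguyen}, stable separated clusters~\cite{yi}, and stability in discrete time with shared weights~\cite{altafini}. These papers describe the dynamics under given classes of weights, whereas we optimize over all weights. Our proof of Theorem~\ref{thm:margin} factors out the value matrices, as in~\cite{emergence}, and studies the remaining product of nonnegative matrices, as in~\cite{wu}.

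\paragraph{The effect of LayerNorm in transformers}
The closest work is~\cite{wu}, whose model and boundedness assumption we adopt. Joseph et al.~\cite{joseph} extended that analysis and gave sufficient conditions under which weighted skip connections prevent collapse. Cirrincione~\cite{cirrincione} studied the effect of a single normalization on algebraic rank, which does not determine whether singular values vanish with depth. We know of no earlier upper bound on the surviving rank that holds for all value matrices, and of no earlier necessary and sufficient condition.

\paragraph{Interpolation with attention}
Transformers with MLPs can approximate or interpolate very general maps~\cite{yun,measure,alcalde}. Hu et al.~\cite{hu} obtained approximation results for attention supplemented with linear transformations. Marcotte and Bruna~\cite{marcotte} proved universal interpolation for residual attention, where negating the value matrix reverses the flow. Without a skip connection, averaging cannot be reversed, and this produces the threshold in Theorem~\ref{thm:free}. Our construction first gives each token a vector that identifies its context, an idea due to Yun et al.~\cite{yun}.

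\section{Problem Setup}

\paragraph{Notation}
Throughout, $N\ge2$, $d\ge3$ and $[n]=\{1,\dots,n\}$. A sequence is a matrix $X\in(\bS^{d-1})^N$ whose rows $x_1,\dots,x_N$ are its tokens. We write $X_{\le i}$ for the first $i$ rows of $X$ and $V_k$ for the first $k$ columns of a matrix $V$. Singular values are $\sigma_1\ge\sigma_2\ge\cdots$, and $\norm{\cdot}$ is the Euclidean or operator norm. The standard basis vectors $e_a$ are rows, and $\1$ is the all-one column. Inequalities between vectors or matrices are entrywise. We set
\[
p_{n,k}=\bP\big(\Bin(n-1,1/2)\ge k\big).
\]

A mask specifies the set $\cN_i\subseteq[N]$ of positions to which position $i$ attends. It is \emph{complete} if $\cN_i=[N]$, \emph{causal} if $\cN_i=[i]$, and a \emph{causal sliding window} if $\cN_i=\{j\in[i]:j\ge i-w\}$ for a fixed $w\ge1$. It is \emph{strongly connected} if the directed graph with edges $j\to i$, $j\in\cN_i$, is strongly connected.

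\begin{definition}[Surrounding]
A matrix $U\in\bR^{n\times k}$ \emph{surrounds the origin} if $0$ is an interior point of the convex hull of its rows. For $k=0$ this holds by convention.
\end{definition}

By hyperplane separation, this is equivalent to the absence of a nonzero $w$ with $Uw\ge0$. It is also equivalent to having $\rank U=k$ and $cU=0$ for some strictly positive row $c$~\cite{davis}. The property is open, and it survives the deletion of columns.

\begin{definition}[General Position]
A finite set $\cD$ of sequences is in \emph{general position} if no sequence repeats a token, and any two or three distinct tokens occurring in $\cD$ are linearly independent.
\end{definition}

Different sequences may share tokens or whole prefixes. For example, $\cD$ may consist of all repetition-free sequences over a generic finite vocabulary of any size.

\subsection{Self-attention dynamics}
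As in~\cite{wu}, $\LN$ scales each row to unit norm, and a layer is given by
\begin{gather}
A^{(t)}_{ij}=\frac{\exp\big(x_i^{(t)}B^{(t)}x_j^{(t)\top}\big)}{\sum_{l\in\cN_i}\exp\big(x_i^{(t)}B^{(t)}x_l^{(t)\top}\big)}\quad(j\in\cN_i),\qquad A^{(t)}_{ij}=0\quad(j\notin\cN_i),\nonumber\\
X^{(t+1)}=\LN\big(A^{(t)}X^{(t)}W_V^{(t)}\big)=D^{(t)}A^{(t)}X^{(t)}W_V^{(t)},\qquad X^{(0)}=X.\label{eq:dyn}
\end{gather}
The weights $B^{(t)}=W_Q^{(t)}W_K^{(t)\top}/\sqrt{d_{QK}}$ and $W_V^{(t)}$ are arbitrary $d\times d$ matrices, shared by all inputs. The matrix $D^{(t)}$ is positive and diagonal. Iterating gives
\begin{equation}\label{eq:factor}
X^{(t)}=P^{(t)}X\bar W^{(t)},\qquad P^{(t)}=D^{(t-1)}A^{(t-1)}\cdots D^{(0)}A^{(0)},\qquad \bar W^{(t)}=W_V^{(0)}\cdots W_V^{(t-1)}.
\end{equation}
If $\LN$ ever meets a zero row, we set that state and all later states to zero.

\section{Main Results: How Much Rank LayerNorm Can Save}

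We measure what survives by the \emph{persistent rank}
\[
\rk(X)=\#\Big\{r:\ \liminf_{t\to\infty}\sigma_r(X^{(t)})>0\Big\},
\]
and we work under the following assumptions.
\begin{enumerate}[leftmargin=7ex]
\item[\textbf{A1}] Every position attends to itself.
\item[\textbf{A2}] $C_0=\sup_t\norm{B^{(t)}}$ is finite.
\item[\textbf{A3}] Either (a) the mask is complete or causal, or (b) the mask is strongly connected or a causal sliding window, and the $W_V^{(t)}$ are invertible with uniformly bounded condition numbers.
\end{enumerate}
The first two assumptions come from~\cite{wu}. They give $A^{(t)}_{ij}\ge\epsilon:=e^{-2C_0}/N$ for $j\in\cN_i$. Without \textbf{A2}, layers with $B=\beta I$ and growing $\beta$ could imitate the identity map. Case (a) of \textbf{A3} places no restriction on the value matrices.

\subsection{Arbitrary Value Matrices: Rank Collapse}

Let $V^{(t)}$ be an orthogonal matrix of left singular vectors of $\bar W^{(t)}$, ordered by decreasing singular value. Its first $k$ columns are the input directions that the value matrices amplify most. The \emph{margin} of $U\in\bR^{N\times k}$ is
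\[
\gamma(U)=\max_{\norm{w}=1}\ \min_{i\in[N]}(Uw)_i .
\]
It is positive exactly when the rows of $U$ lie in an open half-space bounded by a hyperplane through the origin.

\begin{theorem}\label{thm:margin}
Assume \textup{\textbf{A1}--\textbf{A3}}. For every input $X$ there are numbers $\theta_t\to0$ such that
\[
\gamma\big(XV^{(t)}_k\big)\,\sigma_{k+1}\big(X^{(t)}\big)\le\sqrt N\,\theta_t\qquad\text{for all }t\ge0\text{ and }1\le k<\min\{N,d\}.
\]
For the complete mask one can take $\theta_t=2(1-\epsilon)^t$.
\end{theorem}

The proof is in Appendix~\ref{app:margin}. Thus if the $k$ leading directions separate the input from the origin, at most $k$ singular values survive. For orthogonal value matrices any direction can be taken as the leading one, and we recover the collapse of a hemisphere to rank one~\cite{perspective,wu}. In general, the important point is that $V^{(t)}$ does not depend on the input, so a fixed network cannot make this separation rare.

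\begin{theorem}[Half-rank law]\label{thm:half}
Assume \textup{\textbf{A1}--\textbf{A3}}, and let the tokens be i.i.d.\ from a law $\nu$ with a density on $\bS^{d-1}$. For $1\le k<\min\{N,d\}$ and $c>0$,
\[
\limsup_{t\to\infty}\bP\big(\sigma_{k+1}(X^{(t)})>c\big)\le p_{N,k}.
\]
Consequently $\rk(X)$ is stochastically dominated by $\min\{d,\,1+\Bin(N-1,1/2)\}$. In particular,
\[
\bE\,\rk(X)\le\frac{N+1}{2},\qquad \bP\big(\rk(X)=N\big)\le2^{1-N}.
\]
For the complete mask the collapse is exponential: for each $\delta>0$ there is $C=C(\nu,N,k,\delta)$, independent of the weights, such that $\bP\big(\sigma_{k+1}(X^{(t)})>C(1-\epsilon)^t\big)\le p_{N,k}+\delta$ for all $t$.
\end{theorem}

The proof is in Appendix~\ref{app:half}. Both theorems use only that the attention matrices are stochastic, respect the mask, and are at least $\epsilon$ on it. They therefore also cover rotary embeddings and bounded positional biases in the scores.

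\paragraph{Small basins are unavoidable}
When $N\le d$, the regions of attraction of all full rank equilibria together occupy at most a fraction $2^{1-N}$ of the input space. No choice of weights can turn the small regions observed in~\cite{wu} into large ones.

\paragraph{Dependent tokens}
Suppose that the law $Q$ of the sequence has relative entropy at most $H$ with respect to $\nu^{\otimes N}$. The Donsker--Varadhan inequality, Theorem~\ref{thm:half} and Hoeffding's lemma give $\lambda\,\bE_Q\rk\le H+\lambda(N+1)/2+\lambda^2N/8$ for all $\lambda>0$. Hence $\bE_Q\rk\le(N+1)/2+\sqrt{NH/2}$. To keep a fixed fraction above one half, the input must be at relative entropy of order $N$ from every i.i.d.\ law with a density.

\subsection{Optimal Weights: An Exact Criterion}

We say that given weights \emph{keep rank $r$ at $X$} if $\rk\ge r$ on a neighborhood of $X$. The neighborhood excludes trajectories that survive only through an unstable cancellation.

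\begin{definition}[Capacity]\label{def:cap}
Let $V\in\bR^{d\times d}$ be invertible. The \emph{capacity} $\rho_V(X)$ is the largest $r\le\rank X$ such that
\begin{itemize}[leftmargin=4ex]
\item for the complete mask, $XV_{r-1}$ surrounds the origin;
\item for the causal mask, $X_{\le N-r+1+j}\,V_j$ surrounds the origin for every $1\le j<r$.
\end{itemize}
\end{definition}

\begin{theorem}\label{thm:exact}
Let the mask be complete or causal, let $\cD$ be in general position, and prescribe an integer $r(X)\ge1$ for each $X\in\cD$. The following are equivalent.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=6ex]
\item Some weights satisfying \textup{\textbf{A2}} keep rank $r(X)$ at every $X\in\cD$.
\item Some invertible $V$ satisfies $\rho_V(X)\ge r(X)$ for every $X\in\cD$.
\end{enumerate}
In this case the network can be chosen to consist of finitely many layers followed by repetitions of one finite stack that depends only on $N$ and $d$. Along these repetitions, $\sigma_{r(X)}(X^{(t)})\ge1/2$.
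\end{theorem}

The proof is in Appendix~\ref{app:exact}. Necessity follows from Theorem~\ref{thm:margin}. For sufficiency, we first show that attention and LayerNorm can add a positive multiple of one chosen token to another while leaving the rest of the dataset in place. Condition (ii) then lets us bring every sequence into a region where attention corrects its own errors.

\paragraph{An illustrative example}
Take $N=2$ and a linearly independent vocabulary, and view $\cD$ as the edge set of a graph on the words. A pair has capacity two exactly when the first column of $V$ takes opposite signs on its two words. Hence the largest number of pairs at which rank two can be kept is the size of a maximum cut of the graph. For instance, no weights in any dimension keep rank two at all of $(a,b)$, $(b,c)$ and $(c,a)$.

\medskip
Applying Theorem~\ref{thm:exact} to a large random vocabulary shows that Theorem~\ref{thm:half} is sharp.

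\begin{corollary}\label{cor:sharp}
Let the mask be complete or causal, and let $\delta>0$. There are a law $\nu$ with a density and one choice of weights satisfying \textup{\textbf{A2}} such that, for i.i.d.\ tokens from $\nu$ and all $1\le k<\min\{N,d\}$,
\[
\bP\big(\rk(X)>k\big)\ge
\begin{cases}
p_{N,k}-\delta&\text{for the complete mask,}\\
1-k\,e^{-(N-2k)^2/(2N)}-\delta&\text{for the causal mask, if }k\le N/2.
\end{cases}
\]
Thus the supremum of $\bE\,\rk(X)$ over densities and weights equals $\bE\min\{d,1+\Bin(N-1,1/2)\}$ for the complete mask. For both masks it is $\min\{d,N/2\}+O(\sqrt{N\log N})$.
\end{corollary}

The proof is in Appendix~\ref{app:sharp}.

\subsection{Moving Tokens Freely without MLPs}

\begin{theorem}\label{thm:free}
Let the mask be complete and $N\ge d+2$. Let $\cD$ be in general position, with no sequence a reordering of another. The following are equivalent.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=6ex]
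\item For all targets $Y_X\in(\bS^{d-1})^N$, $X\in\cD$, and every $\delta>0$, some finite stack of layers~\eqref{eq:dyn} maps each $X\in\cD$ to within $\delta$ of $Y_X$.
\item Every $X\in\cD$ surrounds the origin in $\bR^d$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:free}. Reorderings must be excluded because the layers commute with permutations. For $m$ independent sequences of uniform tokens, (ii) has probability $p_{N,d}^{\,m}$ (Lemma~\ref{lem:wendel}). Fix $\alpha>0$ and let $d\to\infty$. By Hoeffding's inequality, this probability tends to one if $N\ge(2+\alpha)d$ and $\log m=o(d)$. It tends to zero if $d+2\le N\le(2-\alpha)d$, even for $m=1$. So the limitation anticipated in~\cite{wu} is present below $N=2d$ and, for finite datasets, disappears above it.

\subsection{Discussion}

\paragraph{Why one half}
LayerNorm multiplies tokens by positive numbers. Once the value matrices are factored out, the tokens therefore stay in the cone generated by the input, and attention draws them toward a ray. The value matrices can reopen $k$ directions around this ray only if the ray avoids being stretched along with them. This requires a nonnegative combination of the $N$ tokens to satisfy $k$ linear equations fixed in advance. For isotropic tokens, that is likely when $k$ is well below $N/2$ and unlikely when $k$ is well above it.

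\paragraph{Full, causal and local masks}
The bounds and experiments of~\cite{wu} indicate that local and causal masks slow collapse down. They do not raise the best attainable limit: the condition for the complete mask is necessary in every case of \textbf{A3} (Appendix~\ref{app:nec}). The causal mask can be strictly worse. Take six independent words and the sequences $(a,b,u)$, $(b,c,u')$, $(c,a,u'')$. Under the complete mask all three can keep rank three, since we can map $a,b,c$ to pairwise independent vectors in $\bR^2$ and make each triple sum to zero. Under the causal mask, their prefixes form the triangle of the example above, so this is impossible.

\paragraph{Scope}
The upper bounds rest on~\eqref{eq:factor}, which fails with several heads, skip connections or MLPs. They quantify what LayerNorm cannot do without those components. The constructions are existence results, with no estimates on the initial depth, the weight norms or the size of the protected neighborhoods. The density in Corollary~\ref{cor:sharp} is a smoothed finite vocabulary. We do not know whether the bound is also attained when $\nu$ is exactly uniform.

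\section{Conclusion}

For self-attention with LayerNorm, the search over infinitely many layers of weights reduces to the choice of one basis and a convex hull condition. For unstructured inputs, the outcome is that LayerNorm can save half of the rank, up to the ambient dimension, and no more. Once the context is longer than twice the dimension, the obstruction disappears and the same layers can fit arbitrary targets. It would be valuable to find the exact criterion for sparse masks, and to learn whether training finds weights that approach these limits.

\begin{thebibliography}{99}\small
\bibitem{alcalde} A. Alcalde, G. Fantuzzi, and E. Zuazua. Exact sequence interpolation with transformers. arXiv:2502.02270, 2025.
\bibitem{altafini} C. Altafini. Asymptotic analysis of discrete-time self-attention dynamics in transformers. arXiv:2610.13518, 2026.
\bibitem{cirrincione} G. Cirrincione. Rank, head-channel non-identifiability, and symmetry breaking: A precise analysis of representational collapse in transformers. arXiv:2604.23681, 2026.
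\bibitem{cover} T. M. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. \emph{IEEE Trans. Electronic Computers}, EC-14:326--334, 1965.
\bibitem{davis} C. Davis. Theory of positive linear dependence. \emph{Amer. J. Math.}, 76:733--746, 1954.
\bibitem{dong} Y. Dong, J.-B. Cordonnier, and A. Loukas. Attention is not all you need: Pure attention loses rank doubly exponentially with depth. In \emph{ICML}, 2021.
\bibitem{emergence} B. Geshkovski, C. Letrouit, Y. Polyanskiy, and P. Rigollet. The emergence of clusters in self-attention dynamics. In \emph{NeurIPS}, 2023.
\bibitem{perspective} B. Geshkovski, C. Letrouit, Y. Polyanskiy, and P. Rigollet. A mathematical perspective on transformers. arXiv:2312.10794, 2023.
\bibitem{measure} B. Geshkovski, P. Rigollet, and D. Ruiz-Balet. Measure-to-measure interpolation using transformers. arXiv:2411.04551, 2024.
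\bibitem{hayakawa} S. Hayakawa, T. Lyons, and H. Oberhauser. Estimating the probability that a given vector is in the convex hull of a random sample. arXiv:2101.04250, 2021.
\bibitem{he} B. He, J. Martens, G. Zhang, A. Botev, A. Brock, S. L. Smith, and Y. W. Teh. Deep transformers without shortcuts: Modifying self-attention for faithful signal propagation. In \emph{ICLR}, 2023.
\bibitem{hu} J. Y.-C. Hu et al. Universal approximation with softmax attention. arXiv:2504.15956, 2025.
\bibitem{johansen} S. Johansen. The bang-bang problem for stochastic matrices. \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete}, 26:191--195, 1973.
\bibitem{joseph} F. A. Joseph, J. Sieber, M. N. Zeilinger, and C. Amo Alonso. Lambda-skip connections: The architectural component that prevents rank collapse. arXiv:2410.10609, 2024.
\bibitem{karagodin} N. Karagodin, Y. Polyanskiy, and P. Rigollet. Clustering in causal attention masking. In \emph{NeurIPS}, 2024.
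\bibitem{marcotte} S. Marcotte and J. Bruna. Universal interpolation for deep residual self-attention networks. arXiv:2610.01981, 2026.
\bibitem{nguyen} T. T. Nguyen, D.-T. Pham, H.-S. Do, T. M. Nguyen, and T. N. Vo. Two-clustering regime of token dynamics in causal attention. arXiv:2611.18088, 2026.
\bibitem{noci} L. Noci, S. Anagnostidis, L. Biggio, A. Orvieto, S. P. Singh, and A. Lucchi. Signal propagation in transformers: Theoretical perspectives and the role of rank collapse. In \emph{NeurIPS}, 2022.
\bibitem{abella} \'A. Rodr\'iguez Abella, J. P. Silvestre, and P. Tabuada. The asymptotic behavior of attention in transformers. arXiv:2412.02682, 2024.
\bibitem{seneta} E. Seneta. \emph{Non-negative Matrices and Markov Chains}. Springer, 1981.
\bibitem{vaswani} A. Vaswani et al. Attention is all you need. In \emph{NeurIPS}, 2017.
\bibitem{ww} U. Wagner and E. Welzl. A continuous analogue of the upper bound theorem. \emph{Discrete Comput. Geom.}, 26:205--219, 2001.
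\bibitem{wendel} J. G. Wendel. A problem in geometric probability. \emph{Math. Scand.}, 11:109--111, 1962.
\bibitem{wu} X. Wu, A. Ajorlou, Y. Wang, S. Jegelka, and A. Jadbabaie. On the role of attention masks and LayerNorm in transformers. In \emph{NeurIPS}, 2024. arXiv:2405.18781.
\bibitem{yi} J. Yi. Attention can hold tokens apart: Stable clusters beyond the value spectrum in causal self-attention. arXiv:2611.39030, 2026.
\bibitem{yun} C. Yun, S. Bhojanapalli, A. S. Rawat, S. J. Reddi, and S. Kumar. Are transformers universal approximators of sequence-to-sequence functions? In \emph{ICLR}, 2020.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:margin}}\label{app:margin}

\subsection{Auxiliary results}
States that have been set to zero satisfy the theorem with $\theta_t=0$, so we only consider times at which~\eqref{eq:factor} holds. Write $P^{(t)}=\diag(h(t))R(t)$, where $h(t)=P^{(t)}\1>0$ and $R(t)$ is stochastic with rows $R_i(t)$. Then
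\begin{equation}\label{eq:rec}
h_i(t+1)=D^{(t)}_{ii}\sum_jA^{(t)}_{ij}h_j(t),\qquad R(t+1)=S(t)R(t),\qquad S_{ij}(t)=\frac{A^{(t)}_{ij}h_j(t)}{\sum_lA^{(t)}_{il}h_l(t)}.
\end{equation}
Let $\omega_t=\inf\{\norm{u}:X\bar W^{(t)}u\ge\1\}$, with $\inf\emptyset=\infty$. Any such $u$ satisfies $X^{(t)}u\ge h(t)$. The rows of $X^{(t)}$ are unit vectors, so $h_i(t)\le\omega_t$. Define
\[
g_i(t)=\frac{h_i(t)}{\omega_t}\in[0,1],\qquad \theta_t=\inf_{c\in\bR^N}\ \max_i\ g_i(t)\norm{R_i(t)-c}_1 .
\]

\begin{lemma}\label{lem:theta}
Under \textup{\textbf{A1}--\textbf{A3}}, $\theta_t\to0$. For the complete mask, $\theta_t\le2(1-\epsilon)^t$.
\end{lemma}

\begin{proof}
If $\omega_0=\infty$, then $\omega_t=\infty$ and $\theta_t=0$ for all $t$. So assume $\omega_0<\infty$.

Let $\Delta_t=\max_{i,j}\norm{R_i(t)-R_j(t)}_1$. Then $\theta_t\le\Delta_t\le2$, and $\Delta_t$ is nonincreasing. We use the standard contraction estimate~\cite{seneta}: if all rows of a stochastic matrix dominate one nonnegative vector of total mass $\eta$, then the matrix multiplies this diameter by at most $1-\eta$.

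\emph{Complete mask.} Here $S_{ij}\ge\epsilon h_j/\sum_lh_l$, so $\Delta_{t+1}\le(1-\epsilon)\Delta_t$.

\emph{A bound in case \textup{\textbf{A3}(b)}.} We have $D^{(t)}_{ii}\ge1/\|W_V^{(t)}\|$ and $\omega_{t+1}\le\|(W_V^{(t)})^{-1}\|\,\omega_t$. By~\eqref{eq:rec}, there is a constant $\kappa\in(0,1)$ with
\begin{equation}\label{eq:spread}
g_i(t+1)\ge\kappa\,g_j(t)\qquad\text{for all }t\text{ and }j\in\cN_i .
\end{equation}

\emph{Strongly connected masks.} If $\max_ig_i(t)\to0$, we are done. Otherwise there is $\alpha>0$ with $\max_ig_i(t)\ge\alpha$ for infinitely many $t$. Fix such a $t$. By \textbf{A1}, any two positions are joined by walks of every length at least $N$. Hence~\eqref{eq:spread} gives $g_i(s)\ge\alpha':=\alpha\kappa^{2N}$ for all $i$ and all $t+N\le s<t+2N$. At these times $S_{ij}(s)\ge\epsilon\alpha'$ for $j\in\cN_i$, because $g\le1$. The product of these $N$ matrices has all entries at least $(\epsilon\alpha')^N$. So the diameter contracts by a fixed factor infinitely often, and $\Delta_t\to0$.

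\emph{Causal masks and causal sliding windows.} We claim that $[N]$ splits into consecutive blocks with two properties:
\begin{itemize}[leftmargin=4ex]
\item the rows $R_i(t)$ in each block converge to a common limit;
\item the first position $l$ of each block satisfies $h_j(t)/h_l(t)\to0$ for all $j\in\cN_l\setminus\{l\}$.
\end{itemize}
The row $R_1$ is constant. Suppose that positions $1,\dots,i-1$ have been split, and that the last block starts at $l$ and has limit $c$. Write
\[
R_i(t+1)=(1-s_t)R_i(t)+s_tq_t,\qquad s_t=1-S_{ii}(t),
\]
where $q_t$ is the average of the rows $R_j(t)$, $j\in\cN_i\setminus\{i\}$, with weights proportional to $A^{(t)}_{ij}h_j(t)$. If such a $j$ is less than $l$, then $l\in\cN_i\setminus\{i\}$ and $j\in\cN_l$, so the weight of $j$ tends to zero. All other $j$ have $R_j(t)\to c$. Hence $q_t\to c$.

If $\sum_ts_t=\infty$, then $R_i(t)\to c$, and $i$ joins the last block. If $\sum_ts_t<\infty$, then $R_i(t)$ converges. Moreover $s_t\to0$, which gives $h_j/h_i\to0$ for $j\in\cN_i\setminus\{i\}$, so $i$ starts a new block. This proves the claim.

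Now let the final block start at $l$ and have limit $c$. Using this $c$ in the definition of $\theta_t$, it suffices to show that $g_j(t)\to0$ for $j<l$. For $j\in\cN_l\setminus\{l\}$ this follows from $g_j\le h_j/h_l$, which settles the causal mask. For a sliding window it covers $j=l-1$, and the inequality $g_j(t)\le g_{j+1}(t+1)/\kappa$ from~\eqref{eq:spread} covers all smaller $j$.
\end{proof}

\subsection{Proof of the theorem}
Fix $t$ and $k$, and put $\gamma=\gamma(XV^{(t)}_k)$ and $\sigma=\sigma_k(\bar W^{(t)})$. There is nothing to prove if $\gamma\le0$ or $\sigma=0$. Otherwise choose a unit vector $w$ with $XV_k^{(t)}w\ge\gamma\1$. Since $V^{(t)}_kw=\bar W^{(t)}u$ for some $u$ with $\norm u\le1/\sigma$, we have $\omega_t\le1/(\gamma\sigma)$.

Split the singular value decomposition as $\bar W^{(t)}=W'+W''$, with $\rank W'\le k-1$ and $\norm{W''}=\sigma$. For any row $c\in\bR^N$,
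\[
X^{(t)}=P^{(t)}XW'+h(t)\,cXW''+\big(P^{(t)}-h(t)c\big)XW''.
\]
The first two terms together have rank at most $k$. Row $i$ of the third has norm at most
\[
\sigma\,h_i(t)\norm{R_i(t)-c}_1\le g_i(t)\norm{R_i(t)-c}_1/\gamma .
\]
Therefore $\sigma_{k+1}(X^{(t)})\le\sqrt N\theta_t/\gamma$, and Lemma~\ref{lem:theta} completes the proof.\qed

\section{Proof of Theorem~\ref{thm:half}}\label{app:half}

We use the following known result; see also~\cite[Theorem~6]{hayakawa}.

\begin{lemma}[Wendel~\cite{wendel}; Wagner and Welzl~\cite{ww}]\label{lem:wendel}
Let $n>k\ge1$. The convex hull of $n$ i.i.d.\ points with a density in $\bR^k$ contains the origin with probability at most $p_{n,k}$. Equality holds if the law is symmetric about the origin.
\end{lemma}

The origin lies on the boundary of this hull with probability zero, so the lemma also applies to the event of surrounding the origin.

Let $F\in\bR^{d\times k}$ have orthonormal columns. Since $k<d$, the rows of $XF$ are i.i.d.\ with a density in $\bR^k$. Lemma~\ref{lem:wendel} gives $\bP(\gamma(XF)>0)\ge1-p_{N,k}$. Given $\delta>0$, choose $\gamma_F>0$ with $\bP(\gamma(XF)\ge2\gamma_F)\ge1-p_{N,k}-\delta$. We have $|\gamma(XF)-\gamma(XF')|\le\norm{F-F'}$, and finitely many of the open balls of radius $\gamma_F$ about $F$ cover the compact set of all such matrices. Hence there is $\gamma_0=\gamma_0(\nu,N,k,\delta)>0$ with
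\[
\bP\big(\gamma(XF)<\gamma_0\big)\le p_{N,k}+\delta\qquad\text{for every }F.
\]
Taking $F=V_k^{(t)}$, which is deterministic, yields
\[
\bP\big(\sigma_{k+1}(X^{(t)})>c\big)\le p_{N,k}+\delta+\bP\Big(\gamma(XV_k^{(t)})\,\sigma_{k+1}(X^{(t)})>\gamma_0c\Big).
\]
The last term tends to zero by Theorem~\ref{thm:margin} and dominated convergence. As $\delta$ is arbitrary, the first claim follows. For the complete mask, the last term vanishes when $c=2\sqrt N(1-\epsilon)^t/\gamma_0$, which gives the exponential bound.

Finally, $\{\rk>k\}$ is the increasing union, over integers $m\ge1$, of the events that $\sigma_{k+1}(X^{(t)})>1/m$ for all large $t$. By Fatou's lemma, each of these events has probability at most $p_{N,k}$. Since also $\rk\le\min\{N,d\}$, the stochastic domination follows.\qed

\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

\subsection{Necessity}\label{app:nec}
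Choose a subsequence along which $V^{(t)}$ converges to an orthogonal matrix $V$. This choice depends only on the weights. Suppose that the weights keep rank $r$ at $X$. Then $r\le\rank X$ by~\eqref{eq:factor}, and we may assume $r\ge2$.

If $XV_{r-1}$ does not surround the origin, there is a unit vector $v$ in the column span of $V_{r-1}$ with $Xv\ge0$. The sequence $Y$ with rows $\LN(x_i+\eta v^\top)$ satisfies $Yv>0$, and it is as close to $X$ as we like for small $\eta>0$. Along the subsequence, $\gamma(YV^{(t)}_{r-1})$ has a positive limit. Theorem~\ref{thm:margin} then gives $\rk(Y)<r$, a contradiction. This argument applies in every case of \textbf{A3}.

Under the causal mask, each prefix evolves by itself under the same weights. Deleting $r-1-j$ rows and using the interlacing of singular values gives, for every input $Y$,
\[
\sigma_{j+1}\big(Y^{(t)}_{\le N-r+1+j}\big)\ge\sigma_r\big(Y^{(t)}\big).
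\]
So the weights keep rank $j+1$ at $X_{\le N-r+1+j}$. By the previous paragraph, $X_{\le N-r+1+j}V_j$ surrounds the origin. For both masks we conclude that $\rho_V(X)\ge r$.

\subsection{Moving one token at a time}
From now on the mask is complete or causal. A \emph{state} is a family $(Y_X)_{X\in\cD}$ of sequences. One state is \emph{reachable} from another if finite stacks of layers, meeting no zero row, map the latter arbitrarily close to the former. Limits of reachable states are reachable. Reachability is also transitive, because each stack is continuous on the open set where it meets no zero row.

\begin{lemma}\label{lem:linear}
For invertible $W$, the state $(\LN(Y_XW))_X$ is reachable from $(Y_X)_X$.
\end{lemma}
\begin{proof}
Take $W_V=W$ and $B=\beta I$. As $\beta\to\infty$, each token attends only to tokens equal to itself.
\end{proof}

The \emph{vectors} of a state are the distinct values of its tokens. A \emph{link} is an ordered pair $(a,b)$ such that, in some sequence, a token equal to $a$ attends to another token equal to $b$. A state is \emph{regular} if the following hold.
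\begin{enumerate}[leftmargin=7ex]
\item[(R1)] Any two distinct vectors are linearly independent. So are any two or three tokens at different positions of one sequence.
\item[(R2)] Each plane through the origin contains at most two links. If it contains two, their first entries differ.
\end{enumerate}
A dataset in general position is regular. Given a link $(a,b)$ and $\tau>0$, the associated \emph{move} acts on every token that equals $a$ and attends to a token equal to $b$. It replaces each such token by $a_\tau=\LN(a+\tau b)$.

\begin{lemma}\label{lem:move}
From a regular state, the result of any move is reachable. For all but finitely many $\tau$, the result is regular and $a_\tau$ is not one of the old vectors.
\end{lemma}

\begin{proof}
\emph{Reachability.} Let $H=\spn(a,b)$. Choose $\lambda>0$ so that $v=\LN(b-\lambda a)$ is parallel to no vector of the state, and lies in no plane other than $H$ that is spanned by a link. This excludes finitely many $\lambda$. Put
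\[
\Pi=I-v^\top v,\qquad W_\zeta=\Pi+\zeta v^\top v,\qquad \hat y=y/\norm{y\Pi}.
\]
Apply Lemma~\ref{lem:linear} with $W_\zeta$. Then apply a layer with $B=W_\zeta^{-1}(\beta\Pi+B')W_\zeta^{-1}$ and $W_V=W_\zeta^{-1}$, where $B'$ is chosen below. As $\zeta\downarrow0$, the combined effect on a token $y_i$ tends to
\[
y_i\mapsto\LN\Big(\sum_{j\in\cN_i}\exp\big(\beta\,\hat y_i\Pi\hat y_j^\top+\hat y_iB'\hat y_j^\top\big)\,\hat y_j\Big).
\]
We have $\hat y_i\Pi\hat y_j^\top\le1$, with equality for $j=i$. For $j\ne i$, equality forces $v\in\spn(y_i,y_j)$, so the link $(y_i,y_j)$ lies in $H$. Equality does hold for the link $(a,b)$, since $b\Pi=\lambda a\Pi$. Thus, as $\beta\to\infty$, only the term $j=i$ and links in $H$ can remain. By (R1), each token has at most one such link.

Let $(a',b')$ be the second link in $H$, if there is one. By regularity, $a$ and $a'$ are independent. So for any $\Lambda$ we can choose $B'$ with
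\[
\hat aB'(\hat b-\hat a)^\top=\log(\tau\lambda),\qquad \hat a'B'(\hat b'-\hat a')^\top=-\Lambda .
\]
Let $\beta\to\infty$ and then $\Lambda\to\infty$. Each token with link $(a,b)$ tends to the direction of $\hat a+\tau\lambda\hat b=(a+\tau b)/\norm{a\Pi}$. Every other token tends to its old value. These limits are nonzero, so no zero row occurs close to the limit.

\emph{Regularity.} The lines $\bR a_\tau$ are distinct for distinct $\tau$, so with finitely many exceptions $a_\tau$ is independent of each old vector. Within a sequence, independence is the nonvanishing of a minor that is polynomial in $\tau$ before normalization and nonzero at $\tau=0$. This gives (R1) with finitely many exceptions.

Links that do not involve $a_\tau$ are old links. A link between $a_\tau$ and a vector $c\ne b$ comes from a sequence containing $a$, $b$ and $c$, which are independent. So the planes $\spn(a_\tau,c)$ for two different values of $\tau$ meet only in $\bR c$. With finitely many exceptions, such a plane therefore contains no old vector other than $c$. Its only possible links are then $(a_\tau,c)$ and $(c,a_\tau)$.

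It remains to check $H$. There $(a,b)$ is replaced by $(a_\tau,b)$. Since $a'\neq a$, the second link $(a',b')$ is affected only if $b'=a$ and it occurs in a sequence where $a$ moves. That sequence contains $a',a,b\in H$, so $a'=b$ by (R1). Two tokens then attend to each other, so the mask is complete, and $(b,a)$ is replaced by $(b,a_\tau)$ in every sequence. In all cases (R2) holds.
\end{proof}

Let $E_{ij}$ denote the matrix units. Let $\cS$ be the semigroup of $N\times N$ matrices generated by the positive diagonal matrices and the matrices $I+\tau E_{ij}$ with $\tau\ge0$. Products of this kind are familiar from the embedding problem for Markov chains~\cite{johansen}. Every element of $\cS$ is invertible. A nonnegative lower triangular matrix with positive diagonal lies in $\cS$: form its rows in the order $N,N-1,\dots,1$, each time rescaling the row and adding multiples of the earlier rows, which are still unchanged. Hence the closure $\overline{\cS}$, also a semigroup, contains all nonnegative lower triangular matrices.

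\begin{lemma}\label{lem:steer}
Let $\cD$ be in general position, and let $P_X$, $X\in\cD$, be matrices such that no $P_XX$ has a zero row. The state $(\LN(P_XX))_X$ is reachable from $\cD$ in each of the following cases.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=6ex]
\item The mask is complete, no sequence in $\cD$ is a reordering of another, and each $P_X\in\overline\cS$.
\item The mask is causal, each $P_X$ is nonnegative and lower triangular, and its $i$th row depends only on $X_{\le i}$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: separating contexts.} Suppose that $(a,b)$ is a link, but some token equal to $a$ attends to no token equal to $b$. Make a move along $(a,b)$ with a small $\tau$ that is not exceptional in Lemma~\ref{lem:move}. This increases the number of vectors by one, so it can be done at most $N|\cD|$ times. We end at a regular state, arbitrarily close to $\cD$, in which equal tokens attend to the same set of vectors. Tokens that are equal now were also equal at the start.

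In case (a), two sequences that share a vector now have the same set of vectors. They therefore had the same set of tokens, and so they coincide. Thus each vector occurs only once.

In case (b), a vector determines its position, which is the number of vectors it attends to. It therefore determines their order too, and hence the original prefix. Conversely, moves treat equal prefixes equally. Thus the vectors correspond bijectively to the prefixes occurring in $\cD$.

\emph{Step 2: row operations.} Represent tokens by unnormalized rows, so that positive rescaling has no effect. Adding a positive multiple of row $j\in\cN_i\setminus\{i\}$ to row $i$ is now a move. In case (a) it acts on one chosen sequence. In case (b) it acts on all sequences with one chosen prefix of length $i$. By Lemma~\ref{lem:move}, an arbitrarily small change of the multiple preserves both regularity and the correspondence of Step~1. We can therefore perform any finite list of such operations with arbitrarily small error.

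This proves (a) for $P_X\in\cS$. It proves (b) for positive diagonals, by treating positions in the order $N,\dots,2$ and each prefix in turn. The general cases follow by taking limits.
\end{proof}

\begin{lemma}\label{lem:surround}
Let $1\le k<N$, and let $U,U'\in\bR^{N\times k}$ surround the origin. Then $U'$ lies in the closure of $\{PU:P\in\cS\}$, possibly after negating its first column if $k=N-1$.
\end{lemma}

\begin{proof}
Let $\cU$ be the open set of $N\times k$ matrices that surround the origin. Positive row scalings join each of them to one with zero column sums. The latter are exactly the linearly independent $k$-tuples of columns in $\1^\perp\cong\bR^{N-1}$. These form a connected set if $k<N-1$. If $k=N-1$, they form two components, exchanged by negating a column. So we may assume that a polygonal path $U(s)$, $0\le s\le1$, joins $U$ to $U'$ in $\cU$.

By compactness, there is $\eta>0$ such that the convex hull of the rows of any $Z$ within $\eta$ of the path contains the ball of radius $\eta$ about the origin. For such $Z$ and any $\Delta\in\bR^{N\times k}$, there is therefore $Q\ge0$ with $QZ=\Delta$ and $\norm Q=O(\norm\Delta)$. The product of the matrices $I+Q_{ij}E_{ij}$ over all $i,j$ lies in $\cS$. For small $\Delta$ it sends $Z$ to $Z+\Delta+O(\norm\Delta^2)$, with uniform constants.

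Start from $U$ and aim in this way at $U(1/m),U(2/m),\dots,U(1)$ in turn. If the error at one point is at most $1/m$, then the next $\Delta$ is $O(1/m)$ and the next error is $O(1/m^2)$. For large $m$, all errors are thus at most $1/m$.
\end{proof}

\subsection{A trapping region}
A \emph{pattern} with $n\le d$ labels consists of signs $s\in\{\pm1\}^d$ and a map $\ell:[N]\to[n]$. We require that $\ell(1)=1$ and that the labels $2,\dots,n$ occur exactly once each, in increasing order. For $L>0$ and an array $z=(z_{ib})$, indexed by $i\in[N]$ and $b\in[d]\setminus\{\ell(i)\}$, let $\Phi(z)$ be the sequence with tokens
\[
x_i=\LN\Big(s_{\ell(i)}e_{\ell(i)}+\frac1L\sum_{b\ne\ell(i)}z_{ib}s_be_b\Big).
\]
The map $\Phi$ is a homeomorphism onto a product of open hemispheres. Put $M=N+1$ and define the box
\[
\cZ=\big\{z:\ -3M\le z_{ib}\le-M\ \text{ for }b<\ell(i),\quad |z_{ib}|\le1\ \text{ for }b>\ell(i)\big\}.
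\]

\begin{lemma}\label{lem:trap}
There are $L$ and a finite stack of layers, depending only on $N$ and $d$, with the following property. For both masks and every pattern, the stack maps $\Phi(\cZ)$ into itself, and $\sigma_n\ge1/2$ at every layer along the way.
\end{lemma}

\begin{proof}
We compute two types of layers in the coordinates $z$ as $L\to\infty$. All estimates are uniform on bounded sets of $z$. Note that the normalizing factors in $\Phi$ are $1+O(L^{-2})$. By \emph{averaging} we mean replacing each row $z_i$ by the mean of the rows $z_j$ with $j\in\cN_i$ and $\ell(j)=\ell(i)$. This affects only tokens with label $1$.

\emph{Scaling layer.} Take $B=\sqrt L\,I$ and $W_V=\diag(2^{-1},\dots,2^{-d})$. The scores are $\sqrt L+o(1)$ between equal labels and $o(1)$ between different labels. Attention is thus asymptotically uniform within a label, and it is $o(1/L)$ across labels. The limit map is averaging followed by
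\begin{equation}\label{eq:scale}
z_{ib}\mapsto2^{\ell(i)-b}z_{ib}.
\end{equation}

\emph{Correcting layer.} For $1\le b<a\le d$, $\xi\in\{\pm1\}$ and a fixed $\eta>0$, take $W_V=I$ and
\[
B=\sqrt L\,I+e_a^\top\big(Le_a+\xi L'e_b\big),\qquad L'=L+\sqrt L+\log(\eta/L).
\]
This adds $x_{ia}(Lx_{ja}+\xi L'x_{jb})$ to the previous scores. If $\ell(i)\ne a$, then $x_{ia}=O(1/L)$. The added term is then $O(1)$, and it varies by $O(1/L)$ among the $j$ with $\ell(j)=\ell(i)$. So in the limit, token $i$ is only averaged.

If $\ell(i)=a$, then $i$ is the only token with this label, and its scores are
\[
x_iBx_j^\top=
\begin{cases}
L+\sqrt L+\xi s_as_bz_{ib}+o(1),&j=i,\\
\xi s_as_bL'+z_{ja}+o(1),&\ell(j)=b,\\
O(1),&\text{otherwise.}
\end{cases}
\]
If $\xi=-s_as_b$, all other tokens receive weight $o(1/L)$, and $z_i$ is unchanged in the limit. If $\xi=s_as_b$, each $j\in\cN_i$ with label $b$ has $A_{ij}/A_{ii}=(\eta/L)e^{z_{ja}-z_{ib}}(1+o(1))$. The remaining tokens receive weight $o(1/L)$. In the limit only one entry of $z_i$ changes:
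\begin{equation}\label{eq:correct}
z_{ib}\mapsto z_{ib}+\eta\mu e^{-z_{ib}},\qquad \mu=\sum_{j\in\cN_i,\ \ell(j)=b}e^{z_{ja}}.
\end{equation}
The sum is nonempty under both masks, because label $b$ first occurs before label $a$.

\emph{The stack.} Let $m$ be large and set $\eta=e^{-2M}/m$. Apply the scaling layer once. Then, for each pair $b<a$ and each sign $\xi$, apply the corresponding correcting layer $m$ times. We follow $z\in\cZ$ through the limit maps.

After~\eqref{eq:scale}, the entries with $b>\ell(i)$ lie in $[-1/2,1/2]$. They stay there, since afterwards they are only averaged. In particular, $1/2\le\mu\le2N$ in every step~\eqref{eq:correct}.

After~\eqref{eq:scale}, an entry with $b<\ell(i)$ lies in $[-3M2^d,-2M]$. It then changes in exactly $m$ steps of the form~\eqref{eq:correct}. The quantity $u=e^{z_{ib}+2M}$ starts in a fixed compact subinterval of $(0,1]$ and increases according to
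\[
u\mapsto u\,e^{\mu/(mu)}=u+\mu/m+O(m^{-2}).
\]
For large $m$ it ends in $[1/2,\,2N+2]$. Hence $|z_{ib}+2M|\le\log(2N+2)<M$ at the end.

Fix such an $m$. The limit maps are continuous, and their composition sends the compact box $\cZ$ into its interior. By uniform convergence, the actual stack does the same for large $L$. There are finitely many patterns, so one $L$ serves for all of them. Finally, $z$ stays bounded throughout the stack, so a token with label $a$ is always $s_ae_a+O(1/L)$. This gives $\sigma_n\ge1/2$ for large $L$.
\end{proof}

\subsection{Sufficiency}
Assume (ii). We may increase $r(X)$ to $\rho_V(X)$. Under the complete mask, the dynamics and the capacity respect reorderings, so we keep one sequence from each class of reorderings. Fix $L$ as in Lemma~\ref{lem:trap}.

\paragraph{Step 1: reduction to the causal condition}
We find matrices $X'=P_XX$ without zero rows such that, writing $r=r(X)$,
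\begin{equation}\label{eq:flag}
\rank X'\ge r,\qquad X'_{\le N-r+1+j}V_j\ \text{ surrounds the origin for }1\le j<r.
\end{equation}
Under the causal mask, or if $r=1$, take $P_X=I$. Otherwise put $k=r-1$ and $n_j=N-k+j$. Let $U'\in\bR^{N\times k}$ have as its $j$th column
\[
(\underbrace{1,\dots,1}_{n_j-1},\ 1-n_j,\ 0,\dots,0)^\top .
\]
The first $n_j$ rows of $U'_j$ have rank $j$ and sum to zero, so they surround the origin. No row of $U'$ is zero. These properties are open and are unaffected by negating a column. Lemma~\ref{lem:surround}, applied to $XV_k$ and $U'$, gives an invertible $P_X\in\cS$ satisfying~\eqref{eq:flag}.

Now perturb $V$ slightly, keeping it invertible and preserving~\eqref{eq:flag}, so that
\begin{equation}\label{eq:generic}
\rank(X'_{\le i}V_j)=\min\{\rank X'_{\le i},\,j\}\qquad\text{for all }X\in\cD,\ i\in[N],\ j\in[d].
\end{equation}
This is possible because each of these conditions holds outside a proper algebraic set of matrices $V$.

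\paragraph{Step 2: choosing a pattern}
Scan the rows of $X'$ in order. Give position $1$ the label $1$. Let $q_1$ be the positive multiple of $x_1'$ with $q_1V_1=s_1\in\{\pm1\}$.

Suppose that the labels $1,\dots,a-1$ have been used before position $i$. If $\rank X'_{\le i}\ge a$ and $X'_{\le i}V_{a-1}$ surrounds the origin, give position $i$ the label $a$. Otherwise give it the label $1$. In the first case, the strictly positive rows form a nonempty relatively open subset of the left kernel of $X'_{\le i}V_{a-1}$. By~\eqref{eq:generic}, the left kernel of $X'_{\le i}V_a$ is a proper subspace of that kernel. So there is a strictly positive row $c$ such that
\[
q_a:=cX'_{\le i}\quad\text{satisfies}\quad q_aV_a=(0,\dots,0,s_a),\qquad s_a\in\{\pm1\}.
\]
We make the same choice of $c$ for equal prefixes. Setting the unused signs to $1$, we obtain a pattern with some number $n$ of labels.

We claim that for $0\le j<r$, at least $j+1$ labels are used among the first $N-r+1+j$ positions. This is clear for $j=0$. For the inductive step, suppose that exactly $j$ labels have been used before position $i=N-r+1+j$. By~\eqref{eq:flag}, $X'_{\le i}V_j$ surrounds the origin and $\rank X'_{\le i}\ge r-(N-i)=j+1$. So position $i$ receives a new label. The claim follows, and hence $n\ge r$.

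\paragraph{Step 3: entering the trapping region}
For $\delta>0$ define
\[
W=V\diag(\delta,\delta^2,\dots,\delta^d),\qquad y_a=\delta^{-a}q_a-\frac{2M}{L}\sum_{b<a}\delta^{-b}q_b\quad(a\in[n]).
\]
The vector $q_a$ has strictly positive coefficients on its prefix, and the vectors $q_b$ with $b<a$ involve only shorter prefixes. For small $\delta$, each $y_a$ is therefore a nonnegative combination of the rows in its prefix. So the matrix with rows $y_{\ell(1)},\dots,y_{\ell(N)}$ equals $P'_XX'$, where $P'_X$ is nonnegative and lower triangular and its $i$th row depends only on $X'_{\le i}$.

As $\delta\to0$, we have $\delta^{-a}q_aW\to s_ae_a$, and so
\[
y_aW\to s_ae_a-\frac{2M}{L}\sum_{b<a}s_be_b .
\]
Thus $\LN(P'_XP_XXW)$ tends to the image under $\Phi$ of the center of $\cZ$. Fix $\delta$ so small that, for every $X\in\cD$, this sequence lies in the interior of $\Phi(\cZ)$ for the pattern of $X$.

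This state is reachable by Lemmas~\ref{lem:steer} and~\ref{lem:linear}. Indeed, $P'_XP_X\in\overline\cS$ under the complete mask, and $P_X=I$ under the causal mask. Hence one finite stack maps a neighborhood of each $X\in\cD$ into the corresponding set $\Phi(\cZ)$. We follow it by infinitely many repetitions of the stack from Lemma~\ref{lem:trap}. Only finitely many different layers occur, so \textbf{A2} holds. On each neighborhood, $\sigma_{r(X)}\ge\sigma_n\ge1/2$ from then on.\qed

\section{Proof of Corollary~\ref{cor:sharp}}\label{app:sharp}

Let $\pi_k$ be the probability that $\rho_I(X)>k$ when the tokens are independent and uniform. Such an $X$ has rank $\min\{N,d\}$ almost surely. For the complete mask, Lemma~\ref{lem:wendel} gives $\pi_k=p_{N,k}$. For the causal mask and $k\le N/2$, the same lemma, a union bound and Hoeffding's inequality give
\[
1-\pi_k\le\sum_{j=1}^k\bP\big(\Bin(N-k+j-1,\,1/2)\le j-1\big)\le k\,e^{-(N-2k)^2/(2N)}.
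\]
Here each binomial has at most $N$ trials, and its mean exceeds $j-1$ by $(N-k-j+1)/2\ge(N-2k)/2$.

Draw a vocabulary of $m$ independent uniform words, and let $\cD$ consist of all repetition-free sequences over it. Since $d\ge3$, this dataset is almost surely in general position. The fraction of $X\in\cD$ with $\rho_I(X)>k$ has mean $\pi_k$. Its variance is at most $N^2/m$, because sequences on disjoint sets of words are independent. For large $m$ we can therefore fix a vocabulary for which this fraction is at least $\pi_k-\delta/2$ for every $k$. We also take $m\ge2N^2/\delta$.

By Theorem~\ref{thm:exact}, some weights keep rank $\rho_I(X)$ at every $X\in\cD$. Let $\nu$ choose a word uniformly, and then a uniform point in a small spherical cap around it. Choose the caps so small that every perturbed sequence from $\cD$ lies in its protected neighborhood. Among $N$ draws, a word repeats with probability at most $N^2/m\le\delta/2$. Hence $\bP(\rk>k)\ge\pi_k-\delta$ for all $k$.

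For the complete mask, summing over $k$ and comparing with Theorem~\ref{thm:half} gives the exact supremum. For both masks, Theorem~\ref{thm:half} bounds the supremum by $\min\{d,(N+1)/2\}$. For the matching lower bound, take $k=\min\{d-1,\lfloor N/2-\sqrt{N\log N}\rfloor\}$, which is positive for large $N$. Then $1-\pi_k\le1/N$ for the causal mask, and therefore also for the complete mask, whose capacity is at least as large.\qed

\section{Proof of Theorem~\ref{thm:free}}\label{app:free}

Assume (i), and choose targets that surround the origin. Since this property is open, some stack produces outputs $PXW$ that surround the origin, with $P\ge0$ as in~\eqref{eq:factor}. These outputs have rank $d$, so $W$ is invertible. If $Xv\ge0$, then $(PXW)W^{-1}v\ge0$, which forces $v=0$. So $X$ surrounds the origin.

Assume (ii). After an arbitrarily small perturbation, the rows of each target $Y=Y_X$ affinely span $\bR^d$. Let $J=\1\1^\top/N$. The matrix $Y-JY$ has rank $d$ and zero column sums, so it surrounds the origin. The same holds for $Y'=Y-(1-\eta)JY$ when $\eta\in(0,1)$ is small. Since $J^2=J$,
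\[
Y=GY',\qquad G=I+(\eta^{-1}-1)J=\exp\big(\log(1/\eta)\,J\big).
\]
By the Lie product formula, $G\in\overline\cS$. As $d\le N-2$, Lemma~\ref{lem:surround} gives $P\in\cS$ with $PX$ arbitrarily close to $Y'$. Then $GP\in\overline\cS$, and $GPX$ is arbitrarily close to $Y$. Lemma~\ref{lem:steer}(a) realizes these matrices for all $X\in\cD$ at once, which proves (i).\qed

\end{document}
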